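\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\eps}{\epsilon}

\title[Support reconstruction from $m$-approximable sequences]{Worst-case sample sizes for support reconstruction from uniformly $m$-approximable sequences with regular marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stationary sequences in $\R^d$ whose marginal is Ahlfors regular of dimension $b$ and which, for every $m$, lie almost surely within $O(m^{-a})$ of an $m$-dependent sequence. We find how many observations are needed, in the worst case, to be $\eps$-dense in the support. If $ab>1$, causal sequences need $\eps^{-b}\log(1/\eps)$ observations, like independent ones, but without causality the answer is $\eps^{-b}\log^{1+\kappa}(1/\eps)$, where $\kappa=1/\log_2(2-\frac1{ab})$. If $ab<1$ it is $\eps^{-1/a}\log(1/\eps)$ in both cases. If $ab=1$ it is $\eps^{-b}\log^2(1/\eps)$ for causal sequences. These orders are exact up to constants. In the remaining case the answer is $\eps^{-b}2^{\sqrt{2b\log_2(1/\eps)}}$ up to a power of $\log(1/\eps)$. For integer $b<d$, and large enough constants in the two hypotheses, the same bounds hold for the minimax recovery of the homotopy type of a support of reach at least $\eps$.
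\end{abstract}

\maketitle

\section{Introduction}

A compact set $M\subset\R^d$ has \emph{reach} at least $\tau$ if every point at distance less than $\tau$ from $M$ has a single nearest point in $M$. The homotopy type of such a set can be read from any finite subset whose Hausdorff distance $d_H$ to $M$ is a small multiple of $\tau$. Reconstruction from random data thus leads to a covering question: how long must we observe before every $\eps$-ball centered on $M$ has been visited? For independent data giving mass of order $\eps^b$ to these balls, the answer is $\eps^{-b}\log(1/\eps)$. For the topology of manifolds, the upper bound is due to Niyogi, Smale and Weinberger \cite{NSW}, and the matching minimax lower bound to Balakrishnan, Rinaldo, Singh and Wasserman \cite{BRSW}.

Kallel and Louhichi \cite{KL} carried the upper bounds over to stationary data. One of their models, adapted from \cite{HK}, consists of the $m$-approximable sequences. These are functions of i.i.d.\ inputs which are uniformly close to $m$-dependent sequences, and they need not be strongly mixing. The argument of \cite[Lemma 4.3 and Proposition 4.4]{KL} selects one $m$ for which the approximation error is below $\eps$, and then applies a bound for $m$-dependent data. For an error of order $m^{-a}$, the resulting threshold is at least of order
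\begin{equation}\label{old}
\eps^{-b-1/a}\log(1/\eps),
\end{equation}
the independent threshold multiplied by the range of dependence.

Our goal is to find how far \eqref{old} can be lowered. The gain comes from using all the approximations simultaneously, and its size depends on whether the sequence may look at future inputs.

\begin{definition}\label{def}
A probability measure $\mu$ with compact support $M\subset\R^d$ is \emph{$b$-regular}, with $b>0$ and constant $A\ge1$, if closed balls satisfy
\[
A^{-1}r^b\le\mu(B(x,r))\le Ar^b\qquad(x\in M,\ 0<r\le1).
\]
A stationary sequence $(X_t)_{t\in\Z}$ has \emph{order} $a\in(0,\infty]$, with constant $C_0\ge1$, if for each $m\ge1$ there is a stationary $m$-dependent sequence $(X_t^{(m)})$, on a common probability space, such that almost surely
\[
\|X_t-X_t^{(m)}\|\le\gamma_m,\qquad
\gamma_m=\begin{cases}C_0m^{-a}&\text{if }a<\infty,\\ C_0e^{-m/C_0}&\text{if }a=\infty.\end{cases}
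\]
It is \emph{causal} of order $a$ if moreover, for some i.i.d.\ sequence $(\xi_t)$, each $X_t$ is a function of $(\xi_s)_{s\le t}$ and each $X_t^{(m)}$ is a function of $(\xi_{t-m},\dots,\xi_t)$.
\end{definition}

The basic examples are the Bernoulli shifts $X_t=f((\xi_{t+i})_{i\in\Z})$ for which a change of the inputs outside $[-m,m]$ moves $f$ by $O(m^{-a})$. Write $\X_n=\{X_1,\dots,X_n\}$ and
\[
N(\eps,\alpha)=\min\{n:\ \PP(d_H(\X_n,M)\le\eps)\ge1-\alpha\}.
\]
In the language of \cite{KL}, this is the first $n$ for which $\X_n$ is $(\eps,\alpha)$-dense. Put
\[
\Lambda=\log\frac1\eps,\qquad \lambda=\frac1{ab}\in[0,\infty),\qquad
\kappa=\frac1{\log_2(2-\lambda)}\quad(\text{for }\lambda<1),
\]
and define $\Psi(\eps)$ by the following table.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c}
 &\text{causal sequences}&\text{all sequences}\\ \hline
0\le\lambda<1&\eps^{-b}\Lambda&\eps^{-b}\Lambda^{1+\kappa}\\
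\lambda=1&\eps^{-b}\Lambda^2&\eps^{-b}\,2^{\sqrt{2b\log_2(1/\eps)}}\,\Lambda^{\zeta}\\
\lambda>1&\eps^{-1/a}\Lambda&\eps^{-1/a}\Lambda
\end{array}
\]
Here $\zeta=3$ in upper bounds and $\zeta=1/2$ in lower bounds. We have not determined the correct value of $\zeta$. The other five entries are exact up to constants.

\begin{theorem}\label{main}
Let $\mu$ be $b$-regular, $a\in(0,\infty]$, and fix a column of the table.
\begin{enumerate}
\item Every sequence of order $a$ with marginal $\mu$ (causal, for the first column) satisfies $N(\eps,\alpha)\le C\Psi(\eps)$ for each $\alpha\in(0,1)$ and all small $\eps$. The constant and the range of $\eps$ depend only on $a,b,A,C_0,\alpha$.
\item There is a Bernoulli shift of order $a$ with marginal $\mu$ (causal, for the first column) such that, for each $\alpha\in(0,1)$, one has $N(\eps,\alpha)\ge c\Psi(\eps)$ for some $c>0$ and all small $\eps$.
\end{enumerate}
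\end{theorem}

For the uniform law on a circle and $a=2$, for instance, \eqref{old} is $\eps^{-3/2}\Lambda$. The true worst case is $\eps^{-1}\Lambda$ for causal shifts and $\eps^{-1}\Lambda^{2.709\ldots}$ for two-sided shifts. Even with exponentially small errors, a two-sided shift can need $\eps^{-b}\Lambda^2$ observations.

Here is the idea behind $\kappa$. Covering is slow when the visits to small balls come in large clusters. Visits to a ball of mass $p$ are essentially independent at time lag $p^{-\lambda}$, so two clusters at about this lag occur with frequency roughly $p^{2-\lambda}$. A two-sided shift can recognize such a pair and send both clusters into a smaller ball, of mass $p^{2-\lambda}$. The cluster size then doubles while $\log(1/p)$ is multiplied by $2-\lambda$. A causal shift cannot do this, since it must place the first cluster before seeing the second. Our upper bound shows that no other mechanism does better.

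The next result is topological. It shows that no other use of the data avoids these sample sizes.

\begin{theorem}\label{topo}
Let $b<d$ be a positive integer, $a\in(0,\infty]$, $\alpha\in(0,\frac12)$, and let $A,C_0$ be large enough in terms of $a,b$. Consider all sequences, or all causal sequences, satisfying Definition \ref{def} with these parameters and whose support has reach at least $\tau$. Let $n^*(\tau)$ be the least $n$ for which some function of $X_1,\dots,X_n$ returns the homotopy type of the support with probability at least $1-\alpha$ for each of these sequences. Then, with the corresponding column of the table,
\[
c\Psi(\tau)\le n^*(\tau)\le C\Psi(\tau)\qquad\text{for all small }\tau .
\]
The upper bound is achieved by $\bigcup_{t\le n}B(X_t,9\tau/20)$.
\end{theorem}

Besides \cite{KL}, the closest work is that of Louhichi \cite{L}. She obtains the independent Hausdorff rate under a positive ``minimal index'', an analogue of the extremal index, or under $\beta$-mixing together with a local dependence condition. Theorem \ref{main} makes no such assumption on clustering, and measures how much clustering approximability allows. Set estimation under weak dependence is treated in \cite{AD}, and nearest-neighbor radii under mixing in \cite{GHL}. In dynamics, cover times are estimated for the chaos game in \cite{BJK} and for interval maps in \cite{JT}, where the order $\eps^{-b}\Lambda$ is obtained for a class of Gibbs--Markov maps. To our knowledge, no lower bound above the independent order was known for the classes of Definition \ref{def}.

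We borrow three devices: blocking along a Cantor-like set of times \cite{MPR}, approximation by resampling distant inputs \cite{HK}, and testing a support against many copies with one piece removed \cite{BRSW}. The causal upper bound is a standard second moment computation. The main new steps are the recursion of Proposition \ref{tree}, its solution, and the pairing construction of Lemma \ref{cascade} which matches it.

\subsection{Contents}
Section \ref{blocking} reduces upper bounds to an inequality between integer random variables. Section \ref{thresholds} states the resulting thresholds, which give Theorem \ref{main}(1). Section \ref{examples} constructs the examples for Theorem \ref{main}(2), and Section \ref{spheres} deduces Theorem \ref{topo}. The longer proofs are collected in Section \ref{proofs}.

Throughout, $\eps$ is small, and $c,C$ are positive constants that may change from line to line. They depend only on $a,b,A,C_0$ in the upper bounds, and only on $a,\mu$ in the examples. The inequality $\mu(B(x,r))\le Ar^b$ trivially extends to $r>1$.

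\section{Nested blocking and the Hausdorff distance}\label{blocking}

In this section and the next, $(X_t)$ has order $a$ and a $b$-regular marginal. We look for $H\ge1$ such that
\begin{equation}\label{H}
\PP(d_H(\X_n,M)>\eps)\le C\eps^{-b}e^{-n/(2H)}\qquad(n\ge1).
\end{equation}
This implies $N(\eps,\alpha)\le CH\log\frac1{\eps\alpha}$.

\begin{lemma}\label{window}
Let $T\ge m$ be integers with $\gamma_m\le\eps/4$. If for every $x\in M$
\[
\PP\big(X_t^{(m)}\in B(x,\eps/2)\text{ for some }1\le t\le T\big)\ge T/H,
\]
then \eqref{H} holds.
\end{lemma}

\begin{proof}
Take a maximal subset of $M$ with mutual distances greater than $\eps/4$. It has at most $A(8/\eps)^b$ points. If $X^{(m)}$ visits $B(x,\eps/2)$ by time $n$ for each of these points $x$, then $d_H(\X_n,M)\le\eps$. The restrictions of $X^{(m)}$ to the intervals $[2iT+1,2iT+T]$ are independent. Since $T\le H$, a given ball is missed with probability at most $(1-T/H)^{\lfloor n/(2T)\rfloor}\le e^{1-n/(2H)}$. A union bound concludes.
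\end{proof}

We now use a different approximation at each level of a Cantor-like set of times.

\begin{proposition}\label{tree}
Let $m_0,\dots,m_K$ be positive integers with $\gamma_{m_K}\le\eps/4<\gamma_{m_k}$ for all $k<K$. Put
\[
G=\sum_{k=0}^K2^{-k}m_k,\qquad \bar p_k=A\Big(4\sum_{i=k}^K\gamma_{m_i}\Big)^b .
\]
For each $x\in M$ there are nonnegative integer random variables $Z_0,\dots,Z_K$ such that:
\begin{enumerate}
\item $Z_0\le1$, and $Z_{k+1}\le Z_k+Z_k'$, where $Z_k'$ is an independent copy of $Z_k$;
\item $\E Z_k\le2^k\bar p_k$ for $k<K$, and $\E Z_K\ge c\,2^K\eps^b$;
\item if $\PP(Z_K\ge1)\ge\chi>0$ for all $x$, then \eqref{H} holds with $H=(1+G)2^K/\chi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_0=\{1\}$, $T_0=1$ and
\[
\Gamma_{k+1}=\Gamma_k\cup(\Gamma_k+T_k+m_k),\qquad T_{k+1}=2T_k+m_k .
\]
Then $\Gamma_k\subset[1,T_k]$ has $2^k$ elements. Let $r_K=\eps/2$ and $r_k=r_{k+1}+\gamma_{m_k}+\gamma_{m_{k+1}}$, and define
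\[
V_k=\{t:\ X_t^{(m_k)}\in B(x,r_k)\},\qquad Z_k=|\Gamma_k\cap V_k| .
\]
By the triangle inequality $V_{k+1}\subset V_k$ almost surely. Hence $Z_{k+1}\le Z_k+Z_k'$ with $Z_k'=|(\Gamma_k+T_k+m_k)\cap V_k|$. Stationarity and $m_k$-dependence of $X^{(m_k)}$ give (1).

If $k<K$ and $t\in V_k$, then
\[
\|X_t-x\|\le r_k+\gamma_{m_k}\le\frac\eps2+2\sum_{i=k}^K\gamma_{m_i}\le4\sum_{i=k}^K\gamma_{m_i}.
\]
Also $X_t\in B(x,\eps/4)$ implies $t\in V_K$. This gives (2). For (3), apply Lemma \ref{window} with $m=m_K$ and $T=T_K+m_K\le(1+G)2^K$.
\end{proof}

\section{Thresholds for approximable sequences}\label{thresholds}

The two propositions below give Theorem \ref{main}(1). They are proved in Section \ref{proofs}.

\begin{proposition}\label{causal}
If $(X_t)$ is causal, then \eqref{H} holds with $H=C\eps^{-b}$ if $\lambda<1$, with $H=C\eps^{-b}\Lambda$ if $\lambda=1$, and with $H=C\eps^{-1/a}$ if $\lambda>1$.
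\end{proposition}

\begin{proposition}\label{general}
Without causality, \eqref{H} holds with
\begin{enumerate}
\item $H=C\eps^{-b}\Lambda^\kappa$ if $0\le\lambda<1$;
\item $H=C\eps^{-b}2^{\sqrt{2b\log_2(1/\eps)}}\Lambda^2$ if $\lambda=1$;
\item $H=C\eps^{-1/a}$ if $\lambda>1$.
\end{enumerate}
\end{proposition}

\subsection{Comparison with the hypotheses of Kallel and Louhichi}
In \cite{KL}, uniform approximation is derived from a contraction hypothesis on a bounded causal function $f$: prefixing $m+1$ common inputs multiplies differences of $f$ by at most $c_m$, where $c_m\to0$. Their proof then uses this hypothesis only through the approximation, which is why we take the latter as the definition. The contraction hypothesis itself, iterated with one $m$ such that $c_m<1$, makes the sequence causal of order $\infty$. For a regular marginal, Proposition \ref{causal} therefore gives it the independent threshold.

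Regularity is not assumed in \cite{KL}, where a lower bound on the concentration of blocks of length $m+1$ is required instead. We assume nothing about blocks, but we use both inequalities in the definition of regularity.

\section{Sequences that cover their support slowly}\label{examples}

Fix a $b$-regular measure $\mu$. We will use the following packing fact:
\begin{equation}\label{pack}
\begin{gathered}
\text{if }y\in M\text{ and }2\eps\le r\le1,\text{ then }B(y,r)\text{ contains at least }c(r/\eps)^b\\
\text{disjoint balls of radius }\eps\text{ centered on }M.
\end{gathered}
\end{equation}
Indeed, take a maximal subset of $M\cap B(y,r/2)$ with mutual distances greater than $2\eps$. The $2\eps$-balls around its points cover $M\cap B(y,r/2)$, and we compare masses.

\subsection{Labelled sequences}
All our examples are built from the following data.
\begin{itemize}
\item Countably many disjoint Borel \emph{cells} $Q_j\subset M$ with $\sum_j\mu(Q_j)=1$. Null cells are ignored.
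\item I.i.d.\ \emph{marks} $(\omega_t)_{t\in\Z}$, and for each $t$ a \emph{type} $J_t$ and a \emph{source} $S_t\in\Z$. The pair $(J_t,S_t-t)$ is a fixed function of $(\omega_{t+i})_{i\in\Z}$, and $\PP(J_t=j)=\mu(Q_j)$.
\item \emph{Labels} $Y_{s,j}$ with law $\mu(\cdot\mid Q_j)$, independent of each other and of the marks.
\end{itemize}
Then $X_t=Y_{S_t,J_t}$ is a Bernoulli shift with inputs $\xi_s=(\omega_s,(Y_{s,j})_j)$, and its marginal is exactly $\mu$. Let $\nu_j(n)=|\{S_t:1\le t\le n,\ J_t=j\}|$ be the number of labels of type $j$ used up to time $n$.

To check that $X$ has order $a$, it suffices to show that two input sequences agreeing on the window $[-m,m]$ almost surely give values of $X_0$ within $Cm^{-a}$ of each other, or within $Ce^{-cm}$ if $a=\infty$. Indeed, as in \cite{HK}, recompute each $X_t$ after replacing the inputs outside $[t-m,t+m]$ by independent copies, fresh for each $t$. The result is stationary, $2m$-dependent and has marginal $\mu$. In the causal case we use the window $[-m,0]$ and regard the fresh copies as part of $\xi_t$.

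\begin{lemma}\label{hide}
Let $B_1,\dots,B_I$, $I\ge2$, be disjoint $\eps$-balls centered on $M$. Suppose that $B_i\cap M$ lies in a cell $Q_{j(i)}$, and that for all $i$
\[
\mu(B_i\mid Q_{j(i)})\le\eta\le\frac12,\qquad \E\nu_{j(i)}(n)\le\frac{\delta\log I}{4\eta}.
\]
Let $P$ be the law of $(X_1,\dots,X_n)$, and let $P_i$ be its law when the labels of type $j(i)$ are drawn from $\mu(\cdot\mid Q_{j(i)}\setminus B_i)$ instead. Then for every event $E$
\[
\Big|P(E)-\frac1I\sum_iP_i(E)\Big|\le\delta+I^{-1/4}.
\]
In particular $\PP(d_H(\X_n,M)\le\eps)\le\delta+I^{-1/4}$.
\end{lemma}

\begin{proof}
Write $\eta_i=\mu(B_i\mid Q_{j(i)})$ and $n_i=\nu_{j(i)}(n)$. The sample is a function of the marks and the used labels. The likelihood ratio of these variables under the $i$th modification is
\[
L_i=(1-\eta_i)^{-n_i}\,\mathbf 1\{\text{no used label of type }j(i)\text{ lies in }B_i\}.
\]
Condition on the marks. Each $L_i$ has mean one. Two different ratios are independent if their types differ. If the types agree, their covariance is nonpositive, since $1-\eta_i-\eta_l\le(1-\eta_i)(1-\eta_l)$.

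Call $i$ good if $n_i\le(\log I)/(4\eta)$. For good $i$, the conditional variance of $L_i$ is at most $(1-\eta_i)^{-n_i}\le e^{2\eta n_i}\le I^{1/2}$. So $I^{-1}\sum_{i\text{ good}}(L_i-1)$ has $L^2$ norm at most $I^{-1/4}$. For any $i$ the conditional mean of $|L_i-1|$ is at most $2$, and $i$ fails to be good with probability at most $\delta$. Hence $\frac12\E|I^{-1}\sum_iL_i-1|\le\delta+I^{-1/4}$, which is the first claim. The second follows because the sample misses $B_i$ under $P_i$.
\end{proof}

We say that $X$ \emph{hides balls up to time} $\psi(\eps)$ if there is $c>0$ such that, for every $\delta\in(0,1)$, all small $\eps$ and all $n\le c\delta\psi(\eps)$, Lemma \ref{hide} applies with $I^{-1/4}\le\delta$. Taking $2\delta<1-\alpha$ then gives $N(\eps,\alpha)\ge c\delta\psi(\eps)$. So Theorem \ref{main}(2) follows from the next statement, whose proof occupies the rest of this section.

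\begin{proposition}\label{lower}
For each $a$ and each column of the table, there is a labelled sequence of order $a$, causal for the first column, that hides balls up to time $\Psi(\eps)$. Its approximation bounds remain valid if each label law is replaced by any other law on the same cell.
\end{proposition}

The last assertion needs no separate proof, because our approximation bounds will use only that $Y_{s,j}\in Q_j$. The cells will mostly be concentric shells.

\begin{lemma}\label{shell}
There is $\vartheta\in(0,\frac12]$, depending only on $A,b$, with the following property. Let $1=p_0\ge p_1\ge\cdots$ be positive and tend to zero. There are cells with $\mu(Q_j)=p_j-p_{j+1}$ such that
\begin{enumerate}
\item $\bigcup_{i\ge j}Q_i$ has diameter at most $Cp_j^{1/b}$;
\item if $p_j<1/A$ and $p_{j+1}\le\vartheta p_j$, then $Q_j\supset M\cap B(y,cp_j^{1/b})$ for some $y\in M$.
\end{enumerate}
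\end{lemma}

\begin{proof}
Fix $x_0\in M$ and let $r_j=\inf\{r:\mu(B(x_0,r))\ge p_j\}$. As $\mu$ has no atoms, there are decreasing Borel sets $M_j$ of mass $p_j$ lying between the traces on $M$ of the open and the closed ball of radius $r_j$ around $x_0$. Put $Q_j=M_j\setminus M_{j+1}$. When $p_j<1/A$, regularity gives $p_j/A\le r_j^b\le Ap_j$. Since $M$ is bounded, (1) follows for all $j$.

For (2), let $\sigma=(2A^2)^{-1/b}$. Then $\mu(B(x_0,\sigma r_j/2))<\mu(B(x_0,r_j/2))$, so some $y\in M$ satisfies $\sigma r_j/2<\|y-x_0\|\le r_j/2$. For small $\vartheta$ we have $r_{j+1}\le(A^2\vartheta)^{1/b}r_j\le\sigma r_j/4$. Hence $M\cap B(y,\sigma r_j/4)\subset Q_j$.
\end{proof}

When the types are nonnegative integers, we take these cells with $p_j=\PP(J_0\ge j)$. It then suffices to check two conditions on the marks.
\begin{itemize}
\item[$(\mathcal A)$] For each large $m$ there is $j$ with $p_j\le Cm^{-1/\lambda}$ (or $p_j\le Ce^{-cm}$ if $\lambda=0$) such that two mark sequences agreeing on the window either give the same $(J_0,S_0)$, with $S_0$ in the window, or both give $J_0\ge j$.
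\item[$(\mathcal B)$] For each small $\eps$ there are $j$ and $L$ such that $p_{j+1}\le\vartheta p_j$ and $\E\nu_j(n)\le C(1+np_j/L)$ for all $n$. Moreover $p_j\to0$ and $p_j\eps^{-b}\to\infty$ as $\eps\to0$.
\end{itemize}
By Lemma \ref{shell}(1), condition $(\mathcal A)$ implies that $X$ has order $a$. Condition $(\mathcal B)$ implies that $X$ hides balls up to time
\begin{equation}\label{time}
L\,\eps^{-b}\log(p_j\eps^{-b}).
\end{equation}
Indeed, Lemma \ref{shell}(2) and \eqref{pack} provide $I\ge cp_j\eps^{-b}$ balls in $Q_j$, and we may take $\eta=2A\eps^b/p_j$. Then $(\log I)/(4\eta)\ge cp_j\eps^{-b}\log(p_j\eps^{-b})$, which tends to infinity.

\subsection{Two-sided shifts}

\subsubsection{The case $\lambda=0$}
The marks are fair coins. If $\omega_t$ is a head, let $\ell_t$ be the length of the maximal run of heads through $t$, and let $S_t$ be its first site. Otherwise put $\ell_t=1$ and $S_t=t$. Let $J_t=\lfloor\log_2\ell_t\rfloor$. As $\PP(\ell_0=\ell)=\ell2^{-\ell-2}$ for $\ell\ge2$, we get
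\[
p_j=(2^j+1)2^{-2^j-1}\qquad(j\ge1).
\]
If $2^j\le m<2^{j+1}$, a run through $0$ shorter than $2^j$ lies in $[-m,m]$ together with the two tails bounding it. This gives $(\mathcal A)$. Counting the starts of long runs gives $\E\nu_j(n)\le1+n2^{-2^j-1}\le1+np_j/2^j$. Take the largest $j$ with $p_j\ge\eps^{b/2}$. Then $(\mathcal B)$ holds with $L=2^j\ge c\Lambda$, and \eqref{time} is at least $c\eps^{-b}\Lambda^2$.

\subsubsection{The case $0<\lambda\le1$}
The next lemma, proved in Section \ref{proofs}, carries out the repeated pairing described in the introduction.

\begin{lemma}\label{cascade}
Let $0<\lambda\le1$. There are integers $0=R_0<R_1<\cdots$ and, as translation-equivariant functions of i.i.d.\ marks, sets $W_j\subset\Z$ and clusters $\mathcal K_j(s)\subset\Z$, $s\in W_j$, with the following properties. Write $\pi_j=2^j\PP(0\in W_j)$.
\begin{enumerate}
\item The clusters of level $j$ are disjoint and have $2^j$ elements, and $\mathcal K_j(s)\subset[s,s+R_j]$. Each cluster of level $j+1$ is a union of two clusters of level $j$.
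\item The event $s\in W_j$ and the set $\mathcal K_j(s)$ depend only on the marks in $[s-R_j,s+R_j]$.
\item $R_{j+1}\le12\pi_j^{-\lambda}$.
\item $2^{-j-12}\pi_j^{2-\lambda}\le\pi_{j+1}\le2^{-j-10}\pi_j^{2-\lambda}$. Also $0<\pi_0\le\frac12$, with equality if $\lambda=1$.
\end{enumerate}
\end{lemma}

By (1) and stationarity, a given site lies in a cluster of level $j$ with probability $\pi_j$. Let $J_t$ be the largest $j\ge1$ such that $t$ lies in some $\mathcal K_j(s)$, and let $S_t$ be the corresponding $s$. If there is no such $j$, put $J_t=0$ and $S_t=t$. Then $p_j=\pi_j$ for $j\ge1$.

Suppose $2R_j\le m<2R_{j+1}$ with $j\ge1$. By (1) and (2), the marks in $[-m,m]$ determine which clusters of levels at most $j$ contain $0$. By (3), $p_j\le(24/m)^{1/\lambda}$. This gives $(\mathcal A)$. Moreover $p_{j+1}/p_j\to0$ and
\[
\E\nu_j(n)\le(n+R_j)2^{-j}p_j\le12+np_j/2^j .
\]
So $(\mathcal B)$ holds with $L=2^j$, for any choice of $j\to\infty$ such that $p_j\eps^{-b}\to\infty$. To choose $j$, put $h_j=\log_2(1/\pi_j)$ and $y=b\log_2(1/\eps)$. By (4),
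\[
h_{j+1}\le(2-\lambda)h_j+j+12 .
\]

If $\lambda<1$, then $h_j\le C(2-\lambda)^j$. The largest $j$ with $h_j\le y/2$ satisfies $(2-\lambda)^j\ge c\Lambda$, that is, $2^j\ge c\Lambda^\kappa$. So \eqref{time} is at least $c\eps^{-b}\Lambda^{1+\kappa}$.

If $\lambda=1$, then $h_j\le(j+12)^2/2$. For $j=\lfloor\sqrt{2y}\rfloor-13$ we get $y-h_j\ge\sqrt{2y}-\frac12$. So \eqref{time} is at least $c\eps^{-b}2^{\sqrt{2y}}\Lambda^{1/2}$.

\subsection{Causal shifts}

\subsubsection{The case $\lambda<1$}
Take the single cell $M$ and $S_t=t$, so that $X$ is i.i.d. Lemma \ref{hide} applies with $I\ge c\eps^{-b}$, $\eta=A\eps^b$ and $\nu(n)=n$. Thus $X$ hides balls up to time $\eps^{-b}\Lambda$.

\subsubsection{The case $\lambda=1$}
Let $\Theta=4/\vartheta$ and $\mathcal D=\{2^k:k\ge k_0\}$, with $k_0$ so large that $\sum_{i\in\mathcal D}\Theta/i\le\frac12$. The mark at $s$ consists of a uniform variable $U_s\in(0,1)$ and an independent $\iota_s\in\{0\}\cup\mathcal D$, where $\PP(\iota_s=i)=\Theta2^{-i}/i$ for $i\in\mathcal D$. Call $s$ \emph{active} at $t$ if $\iota_s\ne0$ and $0<t-s\le2^{\iota_s}$. The probability that some site is active at $t$ is at most $\frac12$.

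If there is such a site, and the most recent one $s$ satisfies $U_t\le1/(t-s)$, put $J_t=2\iota_s+1$ and $S_t=s$. In all other cases put $J_t=2\lfloor\log_2(1/U_t)\rfloor$ and $S_t=t$. For $i\in\mathcal D$,
\[
\PP(J_0=2i+1)=\frac{\Theta2^{-i}}{i}\sum_{g=1}^{2^i}\frac1g\,\PP(\text{no site of }(-g,0)\text{ is active at }0).
\]
This lies between $\Theta2^{-i}/4$ and $2\Theta2^{-i}$. Consequently $p_{2l}\le(1+4\Theta)2^{-l}$ for all $l$. For large $i\in\mathcal D$ we also get
\[
p_{2i+2}\le2^{-i-1}+4\Theta2^{-2i}\le2^{-i}\le\vartheta p_{2i+1}.
\]

Let two mark sequences agree on $[-m,0]$, where $2^l\le m<2^{l+1}$. If a site of this window is active at $0$, or if $U_0>1/m$, they give the same $(J_0,S_0)$, with $S_0$ in the window. Otherwise both give $J_0\ge2l$. This is $(\mathcal A)$. Finally,
\[
\E\nu_{2i+1}(n)\le(n+2^i)\Theta2^{-i}/i\le1+4np_{2i+1}/i .
\]
Take the largest $i\in\mathcal D$ with $2^{-i}\ge\eps^{b/2}$. Then $(\mathcal B)$ holds with $j=2i+1$ and $L=i\ge c\Lambda$, and \eqref{time} is at least $c\eps^{-b}\Lambda^2$.

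\subsubsection{The case $\lambda>1$}
This example serves for both columns. Apply Lemma \ref{shell} with $p_k=\vartheta^k$, and then \eqref{pack}. For large $k$, the $k$th shell contains the traces on $M$ of at least $c\vartheta^{-k}$ disjoint balls of radius $\rho_k=\vartheta^{2k/b}$ centered on $M$. These traces are our cells of generation $k$. The rest of $M$ forms one further cell.

The mark at $t$ consists of the type $J_t$ and an independent uniform variable $U_t$. If $J_t$ has generation $k$, let $S_t$ be the site minimizing $U$ on $[t-T_k,t]$, where $T_k=\lceil\rho_k^{-1/a}\rceil$. For the further cell let $S_t=t$. Inputs agreeing on $[-m,0]$ give values in the same cell. These values can differ only if $T_k>m$, and then by at most $2\rho_k\le2m^{-a}$. So $X$ is causal of order $a$.

The minimizers on two consecutive windows differ only if the minimum on their union is at an endpoint. Hence $\E\nu_j(n)\le1+2n/T_k$ for each cell $j$ of generation $k$. Take the largest $k$ with $\rho_k\ge(2A^2)^{1/b}\eps$, so that $\rho_k\le C\eps$. Use the $\eps$-balls concentric with the cells of this generation. Lemma \ref{hide} applies with $\eta=\frac12$ and $I\ge c\eps^{-b/2}$. So $X$ hides balls up to time $\eps^{-1/a}\Lambda$. This completes the proof of Proposition \ref{lower}.

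\section{Application to homotopy reconstruction}\label{spheres}

We use the following deterministic result \cite[Theorem 2.11]{KL}; see \cite{Att} for the optimal density constant. Let $M$ be compact with reach at least $\tau$, let $0<\eps<r<\tau/2$, and let $S\subset M$ be finite with $d_H(S,M)\le\eps/2$. Then $\bigcup_{x\in S}B(x,r)$ deformation retracts onto $M$.

\begin{proof}[Proof of Theorem \ref{topo}]
Multiplying the argument of $\Psi$ by a constant changes $\Psi$ by a bounded factor. The upper bound therefore follows from Theorem \ref{main}(1) and the result just quoted, with $\eps=2\tau/5$ and $r=9\tau/20$.

For the lower bound, let $\mu$ be uniform on the unit sphere $M\subset\R^{b+1}\subset\R^d$. Take the sequence of Proposition \ref{lower}, and let $\eps=2\tau$, $2\delta<1-2\alpha$ and $n\le c\delta\Psi(\eps)$. Consider the $i$th modified sequence in Lemma \ref{hide}, with $B_i=B(z_i,\eps)$. Its marginal $\mu_i$ has density with respect to $\mu$ equal to $0$ on $B_i$ and between $1$ and $2$ elsewhere. Its support is the spherical cap
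\[
\Sigma_i=\{x\in M:\|x-z_i\|\ge\eps\}.
\]

We check that this sequence belongs to the class. It obeys the same approximation bounds as $X$. The points of $\R^{b+1}$ with several nearest points in $\Sigma_i$ form the ray $\{tz_i:t\ge0\}$. So the reach of $\Sigma_i$ is the radius of its boundary, $\eps\sqrt{1-\eps^2/4}\ge\tau$. Every $x\in\Sigma_i$ lies in a closed hemisphere contained in $\Sigma_i$. By reflection, this hemisphere carries at least half of $\mu(B(x,r))$. Hence $\mu_i$ is $b$-regular with at most twice the constant of $\mu$.

The caps are contractible and $M$ is not. For an estimator with error at most $\alpha$, the event that it returns the homotopy type of $M$ has probability at least $1-\alpha$ under $P$, and at most $\alpha$ under each $P_i$. Lemma \ref{hide} gives $1-2\alpha\le2\delta$, a contradiction.
\end{proof}

\section{Deferred proofs}\label{proofs}

\subsection{Proof of Proposition \ref{causal}}
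Order $\infty$ implies every finite order, so assume $a<\infty$. Let $m$ be least with $\gamma_m\le\eps/4$. Fix $x\in M$, and let $E_t=\{X_t\in B(x,\eps/4)\}$ and $Z=\sum_{t=1}^m\mathbf 1_{E_t}$. For $2\le g\le m$,
\[
E_{t+g}\subset\{X_{t+g}^{(g-1)}\in B(x,\eps/4+\gamma_{g-1})\}.
\]
By causality the event on the right is independent of $E_t$. Its probability is at most $A(\eps/4+2\gamma_{g-1})^b\le Cg^{-ab}$. Hence $\E Z^2\le C\,\E Z\sum_{g=1}^mg^{-ab}$. Now $\PP(Z\ge1)\ge(\E Z)^2/\E Z^2$ and $\E Z\ge cm\eps^b$. On $E_t$ we have $X_t^{(m)}\in B(x,\eps/2)$. So Lemma \ref{window} applies with $T=m$ and
\[
H=C\eps^{-b}\sum_{g=1}^mg^{-ab}.
\]
Since $m$ is of order $\eps^{-1/a}$, the three cases follow. \qed

\subsection{Proof of Proposition \ref{general}(1)}
Let $g\ge1$ be a constant chosen below. Until it is chosen, $c$ and $C$ do not depend on it. Put $y_k=2^k/(k+1)^2$ and $m_k=\lceil gy_k\rceil$. Apply Proposition \ref{tree}, with $K$ the first index such that $\gamma_{m_K}\le\eps/4$. Then $G\le2g+2$.

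\emph{Step 1: the constraint on the means.} We have $y_{k+i}\ge y_ky_i$ and $y_i\ge4/9$. Summing the errors $\gamma_{m_i}$ therefore gives
\[
\bar p_k\le C(gy_k)^{-1/\lambda}\quad(\lambda>0),\qquad \bar p_k\le Ce^{-cgy_k}\quad(\lambda=0).
\]
Let $0<v\le1$. In both cases, $\bar p_k>v$ implies $y_k\le Cg^{-1}v^{-\lambda}\log(e/v)$. This forces $k+1\le C\log(e/v)$, and then $2^k\le Cg^{-1}v^{-\lambda}\log^3(e/v)$. So for $0<u\le1$,
\begin{equation}\label{F}
F(u):=\sum_{k<K}2^k\min(\bar p_k,u)=\int_0^u\sum_{k<K:\ \bar p_k>v}2^k\,dv\le\frac Cg\,u^{1-\lambda}\log^3\frac eu .
\end{equation}

\emph{Step 2: a recursion for the tails.} Put $v_k(\ell)=2^{-k}\PP(Z_k\ge\ell)$ and $u_\ell=\max_{k\le K}v_k(\ell)$. Suppose $Z_k+Z_k'\ge\ell$. Then either one term is at least $\ell$, or for some $1\le i\le\ell/2$ one term is at least $i$ and the other is at least $\ell-i$. By independence,
\[
v_{k+1}(\ell)\le v_k(\ell)+2^k\sum_{1\le i\le\ell/2}v_k(i)\,v_k(\ell-i).
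\]
For $k<K$ we have $v_k(i)\le\min(\bar p_k,u_i)$, and $v_0(\ell)=0$ for $\ell\ge2$. Summing over $k$ gives
\begin{equation}\label{rec}
u_\ell\le\sum_{1\le i\le\ell/2}u_{\ell-i}\,F(u_i)\qquad(\ell\ge2).
\end{equation}

\emph{Step 3: solving the recursion.} Let $s=1/\kappa\in(0,1]$, so that $2^s-1=1-\lambda$, and let $\beta=5/(1-\lambda)$. We claim that for large $g$
\begin{equation}\label{tail}
u_\ell\le w_\ell:=\ell^{-\beta}e^{1-\ell^s}\qquad(\ell\ge1).
\end{equation}
This is clear for $\ell=1$. Assume it for all indices below $\ell$, and let $1\le i\le\ell/2$. Since $F$ is nondecreasing and $\log(e/w_i)\le Ci$, inequality \eqref{F} gives
\[
F(u_i)\le Cg^{-1}i^{-2}e^{-(1-\lambda)i^s}.
\]
The function $z\mapsto(z+i)^s-z^s$ is nonincreasing, and $\ell-i\ge i$. Hence
\[
\ell^s-(\ell-i)^s\le(2^s-1)i^s=(1-\lambda)i^s,
\]
and so $u_{\ell-i}\le2^\beta w_\ell\,e^{(1-\lambda)i^s}$. Now \eqref{rec} yields $u_\ell\le Cg^{-1}w_\ell\sum_ii^{-2}$, with $C$ independent of $\ell$. A fixed large $g$ closes the induction.

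\emph{Step 4: conclusion.} By \eqref{tail}, for every integer $L\ge1$,
\[
\E Z_K=\sum_{\ell\ge1}\PP(Z_K\ge\ell)\le L\,\PP(Z_K\ge1)+C2^Ke^{-L^s}.
\]
Recall that $\E Z_K\ge c2^K\eps^b$. For $L=\lceil(2b\Lambda)^\kappa\rceil$ and small $\eps$, the last term is at most $\frac12\E Z_K$. Thus $\PP(Z_K\ge1)\ge c2^K\eps^b\Lambda^{-\kappa}$, and Proposition \ref{tree}(3) concludes. \qed

\subsection{Proof of Proposition \ref{general}(2) and (3)}
Let $q\ge2$ be an integer. By log-convexity of moments, $\E Z^j\,\E Z^{q-j}\le\E Z\,\E Z^{q-1}$ for $Z\ge0$ and $1\le j\le q-1$. Expanding $(Z_k+Z_k')^q$ therefore gives
\begin{equation}\label{mom}
\E Z_{k+1}^q\le2\,\E Z_k^q+2^q\,\E Z_k\,\E Z_k^{q-1}.
\end{equation}
H\"older's inequality gives
\begin{equation}\label{holder}
\PP(Z_K\ge1)\ge\E Z_K\,\big(\E Z_K/\E Z_K^q\big)^{1/(q-1)}.
\end{equation}

\emph{The case $ab=1$.} Take $m_k=\lceil2^k/\Lambda\rceil$, and let $K$ be the first index with $\gamma_{m_K}\le\eps/4$. Then $K\le C\Lambda$, $G\le C$ and $\bar p_k\le C\Lambda2^{-k}$. In particular $\E Z_k\le C\Lambda$ for $k<K$. Let $\Phi_q=\max_{k\le K}2^{-k}\E Z_k^q$, so that $\Phi_1\le1$. Dividing \eqref{mom} by $2^{k+1}$ and summing over $k$ gives $\Phi_q\le1+C\Lambda^22^{q-1}\Phi_{q-1}$. Hence
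\[
\Phi_q\le(C\Lambda^2)^{q-1}2^{q(q-1)/2},
\]
with $C$ independent of $q$. Put $y=b\log_2(1/\eps)$. By \eqref{holder},
\[
\PP(Z_K\ge1)\ge c\,2^K\eps^b\,\Lambda^{-2}\,2^{-y/(q-1)-q/2}.
\]
For $q=1+\lceil\sqrt{2y}\rceil$ we have $y/(q-1)+q/2\le\sqrt{2y}+1$. Proposition \ref{tree}(3) now gives (2).

\emph{The case $ab<1$.} Let $K$ be least with $\gamma_{2^K}\le\eps/4$, so that $2^K$ is of order $\eps^{-1/a}$. Take $m_k=\lceil2^k/(K-k+1)^2\rceil$. As $m_k\le2^k$ and $m_K=2^K$, Proposition \ref{tree} applies. We have $G\le4$ and
\[
\E Z_k\le C(K-k+1)^22^{(1-ab)k}\quad(k<K),\qquad \E Z_K\ge c\,2^{(1-ab)K}.
\]
Fix an integer $q\ge2$ with $1/q<1-ab$. From \eqref{mom} and $\E Z_k^{q-1}\le\|Z_k\|_q^{q-1}$ we get
\[
\|Z_{k+1}\|_q\le2^{1/q}\big(\|Z_k\|_q+2^q\,\E Z_k\big).
\]
Iterating,
\[
\|Z_K\|_q\le2^{K/q}+C\sum_{k<K}2^{(K-k)/q}(K-k+1)^22^{(1-ab)k}\le C\,2^{(1-ab)K}.
\]
By \eqref{holder}, $\PP(Z_K\ge1)\ge c$. So \eqref{H} holds with $H=C2^K$, which gives (3). \qed

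\subsection{Proof of Lemma \ref{cascade}}
Choose $\pi_0\in(0,\frac12]$ with $(2^{10}\pi_0^{\lambda-1})^\lambda\ge24$, taking $\pi_0=\frac12$ if $\lambda=1$. Let $\theta=2^{-6}$. The mark at $t$ is a sequence of independent bits $\omega_t^0,\omega_t^1,\dots$. The first has mean $\pi_0$ and the others have mean $\theta$. Put $W_0=\{t:\omega_t^0=1\}$, $\mathcal K_0(s)=\{s\}$ and $R_0=0$.

Suppose level $j$ has been built from the bits $\omega^0,\dots,\omega^j$. Let
\[
D_j=2\lceil\pi_j^{-\lambda}\rceil\in[2\pi_j^{-\lambda},4\pi_j^{-\lambda}],\qquad W_j'=\{t\in W_j:\omega_t^{j+1}=1\}.
\]
Call $(s,t)$ a \emph{pair} if $s,t\in W_j'$, $D_j/2<t-s\le D_j$, and $[s-D_j,t+D_j]$ contains no other point of $W_j'$. Distinct pairs share no point. Let $W_{j+1}$ be the set of left members of pairs, and put
\[
\mathcal K_{j+1}(s)=\mathcal K_j(s)\cup\mathcal K_j(t),\qquad R_{j+1}=3D_j .
\]
We prove (1)--(4) by induction, together with the following statement:
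\begin{itemize}
\item[$(*)$] $0<\pi_j\le\pi_0$, $4R_j\le D_j$, and each point of $W_j$ has at most ten other points of $W_j$ within distance $2R_j$.
\end{itemize}
It is clear for $j=0$. Assume $(*)$ and the assertions about clusters at level $j$. Properties (1) and (2) pass to level $j+1$ because $2D_j+R_j\le R_{j+1}$, and (3) is immediate.

To prove (4), let $w=2^{-j}\pi_j$ and fix $s,t$ with $D_j/2<t-s\le D_j$. As $t-s>2R_j$, the events $s\in W_j'$ and $t\in W_j'$ are independent, so both occur with probability $\theta^2w^2$. Condition on both occurring. At most twenty other points of $W_j$ lie within $2R_j$ of $s$ or $t$, and each belongs to $W_j'$ with probability $\theta$. For any site farther than $2R_j$ from both, membership in $W_j'$ is independent of the conditioning. So the expected number of other points of $W_j'$ in $[s-D_j,t+D_j]$ is at most
\[
20\theta+3D_j\theta w\le32\theta=\tfrac12,
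\]
where we used $D_jw\le4\pi_j^{1-\lambda}\le4$. Hence $(s,t)$ is a pair with probability between $\theta^2w^2/2$ and $\theta^2w^2$. There are $D_j/2$ choices of $t$, and $s$ has at most one partner. Therefore
\[
\tfrac12\,2^{-j}\theta^2D_j\pi_j^2\le\pi_{j+1}\le2^{-j}\theta^2D_j\pi_j^2,
\]
which gives (4).

It remains to check $(*)$ at level $j+1$. By (4), $0<\pi_{j+1}\le\pi_0$ and
\[
\frac{D_{j+1}}{D_j}\ge\frac12\Big(\frac{\pi_j}{\pi_{j+1}}\Big)^\lambda\ge\frac12\big(2^{10}\pi_0^{\lambda-1}\big)^\lambda\ge12,
\]
so $4R_{j+1}\le D_{j+1}$. The points of $W_{j+1}$ are more than $D_j$ apart. Each of them thus has at most five others on either side within distance $2R_{j+1}=6D_j$. \qed

\begin{thebibliography}{99}

\bibitem{AD} C. Aaron, P. Doukhan et al., \emph{Set estimation under dependence}, preprint (2024), hal-04375650.

\bibitem{Att} D. Attali, H. Dal Poz Kou\v{r}imsk\'a, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken, \emph{Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds}, Symposium on Computational Geometry (2024).

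\bibitem{BRSW} S. Balakrishnan, A. Rinaldo, A. Singh and L. Wasserman, \emph{Tight lower bounds for homology inference}, arXiv:1307.7666.

\bibitem{BJK} B. B\'ar\'any, N. Jurga and I. Kolossv\'ary, \emph{On the convergence rate of the chaos game}, arXiv:2102.02047.

\bibitem{GHL} Y. Gao, Y. Hou and Z. Lin, \emph{Nearest-neighbor radii under dependent sampling}, arXiv:2605.14343.

\bibitem{HK} S. H\"ormann and P. Kokoszka, \emph{Weakly dependent functional data}, Ann. Statist. 38 (2010), 1845--1884.

\bibitem{JT} N. Jurga and M. Todd, \emph{Cover times in dynamical systems}, arXiv:2204.05008.

\bibitem{KL} S. Kallel and S. Louhichi, \emph{Topological reconstruction of compact supports of dependent stationary random variables}, Adv. Appl. Probab. (2024); arXiv:2307.11674, whose numbering we use.

\bibitem{L} S. Louhichi, \emph{Sharp rates of convergence in the Hausdorff metric for some compactly supported stationary sequences}, J. Appl. Probab. (2025); hal-04720317.

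\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio, \emph{Bernstein inequality and moderate deviations under strong mixing conditions}, IMS Collections (2009); arXiv:1202.4777.

\bibitem{NSW} P. Niyogi, S. Smale and S. Weinberger, \emph{Finding the homology of submanifolds with high confidence from random samples}, Discrete Comput. Geom. 39 (2008), 419--441.

\end{thebibliography}
\end{document}
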